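# A Short Proof of Sparse Recovery by $\ell_1-\ell_2$-minimization under Cumulative Coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

For matrices with unit columns and $\ell_2$-bounded noise, Xie, Zhang and Xie gave two cumulative coherence conditions for stable recovery by $\ell_1-\ell_2$-minimization. We derive both of their error bounds, with the same or smaller constants, from one elementary estimate. The proof uses row and column sums of the Gram matrix, and needs no block decomposition, shifting inequality or polytope representation. Under either condition, exact recovery of sparse vectors from noiseless data follows at once.

**Keywords:** $\ell_1-\ell_2$-minimization, Cumulative Coherence, Stable Recovery, Compressed Sensing, Schur Test.

## 1 Introduction

In compressed sensing one observes $y\in\mathbb R^m$ with $\|y-Ax\|_2\le\epsilon$, where $A\in\mathbb R^{m\times n}$ is known and $x$ is sparse or nearly so. Searching for the sparsest vector consistent with the data is intractable in general, and the $\ell_1$ norm is the usual substitute for sparsity [4]. A nonconvex alternative [11] is the $\ell_1-\ell_2$-minimization model

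$$\min_{z\in\mathbb R^n}\ \|z\|_1-\|z\|_2\qquad\text{subject to}\qquad\|y-Az\|_2\le\epsilon.\tag{1}$$

Guarantees for (1) are known in terms of restricted isometry constants [5, 11] and mutual coherence [9]. Xie, Zhang and Xie [10] obtained two in terms of cumulative coherence, under conditions (9) and (10) below. Theirs are the only earlier proofs of these results known to us. They treat the two conditions separately, each time cutting the tail of the error into blocks. Their second proof also rests on the shifting inequality of Cai, Wang and Xu [1] and an orthogonality lemma of Li and Chen [6]. For the $\ell_1$ model, Li and Chen instead write the tail as a convex combination of sparse vectors, using the polytope lemma of Cai and Zhang [2].

The point of this paper is that the tail need not be decomposed at all. Cumulative coherence controls row and column sums of the Gram matrix, and these bound the contribution of the whole tail directly. The inequality $4pq\le(p+q)^2$ then takes the place of the shifting inequality, and both error bounds of [10] become substitutions into one estimate. From the earlier work we keep the cone inequality [10, 11], the use of a head of size $s+a$ [1, 10], and the standard step of pairing the measured error with its measured head [3].

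Section 2 proves the one lemma we need, Section 3 proves the recovery theorems, and Section 4 concludes. No proof relies on a cited result.

**Notations:** We write $[n]=\{1,\dots,n\}$. The vector $v_T$ agrees with $v$ on $T\subset[n]$ and vanishes elsewhere. The vector $v_{\max(k)}$ keeps the $k$ entries of $v$ largest in magnitude, with ties broken by index, and $v_{-\max(k)}=v-v_{\max(k)}$. The letters $s,a,b,k$ denote positive integers.

## 2 Preliminary

Throughout, the columns $A_1,\dots,A_n$ of $A$ have unit $\ell_2$ norm, and $g_{ij}=|\langle A_i,A_j\rangle|$.

**Definition 1 ([8]).** *For $k\in[n-1]$, the cumulative coherence of $A$ is*

$$\mu_1(k)=\max\Big\{\sum_{j\in J}g_{ij}\ :\ J\subset[n],\ |J|=k,\ i\in[n]\setminus J\Big\}.$$

We set $\mu_1(0)=0$. The function $\mu_1$ is nondecreasing. Whenever $\mu_1(k)$ occurs in a statement, $k\le n-1$ is understood.

**Lemma 1.** *Let $u$ be supported in a set $T$ of size $k$, let $w$ vanish on $T$, and put $M=\max\{\|w\|_\infty,\|w\|_1/b\}$. Then*

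$$\|Au\|_2^2\ge(1-\mu_1(k-1))\|u\|_2^2,\tag{2}$$

$$|\langle Au,Aw\rangle|\le\sqrt{\mu_1(k)\,\mu_1(b)\,M\|w\|_1}\ \|u\|_2.\tag{3}$$

**Proof:** Expand $\|Au\|_2^2$ and use $2|u_iu_j|\le u_i^2+u_j^2$. This gives $\|Au\|_2^2\ge\sum_{i\in T}u_i^2\big(1-\sum_{j\in T\setminus\{i\}}g_{ij}\big)$, and hence (2).

For $i\in T$ put $z_i=\sum_{j\notin T}g_{ij}|w_j|$. Summing over $i$ first, we get

$$\sum_{i\in T}z_i\le\mu_1(k)\|w\|_1.$$

For fixed $i$, let $J$ index the $b$ largest of the numbers $g_{ij}$, $j\ne i$, and let $\lambda=\min_{j\in J}g_{ij}$. Since $\|w\|_1\le bM$ and $|w_j|\le M$,

$$z_i\le\lambda\|w\|_1+\sum_{j\in J}(g_{ij}-\lambda)|w_j|\le M\sum_{j\in J}g_{ij}\le\mu_1(b)M.$$

Thus $\sum_{i\in T}z_i^2\le\mu_1(k)\mu_1(b)M\|w\|_1$. As $|\langle Au,Aw\rangle|\le\sum_{i\in T}|u_i|z_i$, the Cauchy–Schwarz inequality gives (3). □

Inequality (2) is the classical Gershgorin bound [4, Theorem 5.3]. The proof of (3) combines the idea of Schur's test [7] with a standard threshold bound by the sum of the $b$ largest terms. The closest earlier estimate is [6, Lemma 2.3], which has $\mu_1(k+b-1)\sqrt b\,M$ in place of the square root and follows from (3). Retaining the factor $\|w\|_1$ is what lets us reach $b=4a$ below.

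## 3 Main result

Fix $x\in\mathbb R^n$ with $\|y-Ax\|_2\le\epsilon$, and put $\sigma=\|x_{-\max(s)}\|_1$. Let $\overline x$ be any feasible point of (1) whose objective value is at most that of $x$. In particular, $\overline x$ may be any solution of (1). All three theorems come from the following estimate.

**Proposition 1.** *Let $b\le4a$ and $\alpha=\mu_1(s+a-1)<1$. Put $\gamma=\sqrt{\mu_1(s+a)\mu_1(b)}$ and $\theta=\sqrt{a/(s+a)}<1$. If the numbers $C$ and $\rho$ satisfy*

$$C\ge\frac1{\sqrt{1-\alpha}},\qquad\rho\ge\frac{\gamma}{1-\alpha},\qquad D:=\sqrt b-\theta-(\sqrt s+1)\rho>0,$$

*then*

$$\|\overline x-x\|_2\le\frac{2(\sqrt b+\sqrt s)C}{D}\,\epsilon+\frac{2(1+\rho)}{D}\,\sigma.\tag{4}$$

**Proof:** Put

$$h=\overline x-x,\qquad u=h_{\max(s+a)},\qquad w=h-u,\qquad r=\|h_{-\max(s)}\|_1/\sqrt b.$$

Each of the $s+a$ entries kept in $u$ has magnitude at least $\|w\|_\infty$, so

$$\sqrt{s+a}\,\|w\|_\infty\le\|u\|_2,\qquad a\|w\|_\infty+\|w\|_1\le\sqrt b\,r.\tag{5}$$

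*The head.* By (5) and $4pq\le(p+q)^2$, we have $\|w\|_\infty\|w\|_1\le br^2/(4a)\le r^2$. Also $\|w\|_1^2/b\le r^2$. Hence $M\|w\|_1\le r^2$, and Lemma 1 with $k=s+a$ gives

$$\sqrt{1-\alpha}\,\|u\|_2\le\|Au\|_2,\qquad|\langle Au,Aw\rangle|\le\gamma r\|u\|_2.$$

Both $x$ and $\overline x$ are feasible, so $\|Ah\|_2\le2\epsilon$. Therefore

$$\|Au\|_2^2=\langle Au,Ah\rangle-\langle Au,Aw\rangle\le\|Au\|_2\Big(2\epsilon+\frac{\gamma r}{\sqrt{1-\alpha}}\Big),$$

which yields

$$\|u\|_2\le\frac{\|Au\|_2}{\sqrt{1-\alpha}}\le2C\epsilon+\rho r.\tag{6}$$

*The whole error.* By (5) and $b\le4a$, we have $\|w\|_2^2\le\|w\|_\infty\|w\|_1\le2\theta r\|u\|_2$. Since $\|h\|_2^2=\|u\|_2^2+\|w\|_2^2$, it follows that

$$\|h\|_2\le\|u\|_2+\theta r\le2C\epsilon+(\rho+\theta)r.\tag{7}$$

*The cone inequality.* Let $S$ index the $s$ entries kept in $x_{\max(s)}$. By the triangle inequality and the choice of $\overline x$,

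$$\|x\|_1-2\sigma-\|h_S\|_1+\|h_{S^c}\|_1\le\|\overline x\|_1\le\|x\|_1+\|\overline x\|_2-\|x\|_2\le\|x\|_1+\|h\|_2.$$

Here $\|h_{S^c}\|_1\ge\sqrt b\,r$ and $\|h_S\|_1\le\sqrt s\,\|u\|_2$, so

$$\sqrt b\,r\le\sqrt s\,\|u\|_2+\|h\|_2+2\sigma.\tag{8}$$

Inserting (6) and (7) into (8) gives $Dr\le2(\sqrt s+1)C\epsilon+2\sigma$. Now return to (7). Since $D+(\rho+\theta)(\sqrt s+1)=\sqrt b+\theta\sqrt s$, we obtain

$$D\|h\|_2\le2(\sqrt b+\theta\sqrt s)C\epsilon+2(\rho+\theta)\sigma.$$

This implies (4), because $\theta<1$. □

The theorems below are numbered as in [10].

**Theorem 1.** *Let $\kappa=(\sqrt s+1)/(\sqrt{2s}-1)$. If*

$$\mu_1(3s-1)+\kappa^2\mu_1(2s-1)<1-\kappa^2,\tag{9}$$

*then*

$$\|\overline x-x\|_2\le\frac{(4+2\sqrt2)s}{a_1}\,\epsilon+\frac{2\sqrt{2s}\,(P+Q)}{a_1}\,\sigma,$$

*where $P=\sqrt{1-\mu_1(3s-1)}$, $Q=\sqrt{1+\mu_1(2s-1)}$ and $a_1=(2s-\sqrt{2s})P-(\sqrt2\,s+\sqrt{2s})Q$.*

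**Proof:** Condition (9) says that $\kappa Q<P$, that is, $a_1>0$. As $\kappa^2>1/2$, it also gives $\mu_1(3s-1)<1/2$. Take $a=s$ and $b=2s$ in Proposition 1. Then $\alpha\le\gamma=\mu_1(2s)\le\mu_1(3s-1)<1/2$, so we may choose $C=1/P$ and $\rho=Q/P\ge1$. Since $\theta<1$, we have $D>a_1/(\sqrt{2s}\,P)>0$, and (4) gives the claim. □

**Theorem 2.** *Let $2\le b\le4a$, $\alpha=\mu_1(s+a-1)$ and $\beta=\mu_1(s+a+b-1)$. If*

$$\alpha+\frac{\sqrt s+1}{\sqrt b-1}\,\beta\le1,\tag{10}$$

*then*

$$\|\overline x-x\|_2\le\frac{2(b+\sqrt{sb})\sqrt{1+\alpha}}{c_0+c_1}\,\epsilon+\frac{2\sqrt b\,(1-\alpha+\beta)}{c_0+c_1}\,\sigma,$$

*where*

$$c_0=\sqrt b\,(1-\alpha)\Big(1-\sqrt{\tfrac{a}{s+a}}\Big)>0,\qquad c_1=(b-\sqrt b)(1-\alpha)-(\sqrt{sb}+\sqrt b)\beta\ge0.$$

**Proof:** Monotonicity of $\mu_1$ gives $\alpha\le\beta$ and $\gamma\le\beta$. Hence (10) forces $\alpha<1$, so $c_0>0$. Moreover, (10) is equivalent to $c_1\ge0$. In Proposition 1 choose $C=\sqrt{1+\alpha}/(1-\alpha)$ and $\rho=\beta/(1-\alpha)$. Then $D=(c_0+c_1)/(\sqrt b\,(1-\alpha))>0$, and (4) is the claim. □

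Theorem 2 of [10] is the case $2a\le b\le4a$ with $c_0$ deleted from the denominators, which only enlarges the bound. When equality holds in (10), the denominator $c_1$ used there vanishes, while the bound above remains finite.

**Theorem 3.** *Let (9) hold, or let (10) hold for some $a,b$ with $2\le b\le4a$. If $x$ is $s$-sparse, $y=Ax$ and $\epsilon=0$, then $x$ is the unique solution of (1).*

**Proof:** Here $\epsilon=\sigma=0$. By Theorem 1 or Theorem 2, every feasible point whose objective value is at most that of $x$ equals $x$. □

## 4 Conclusion

One split of the error into a head and a tail, together with row and column sums of the Gram matrix, proves all three recovery theorems of [10] with no loss in the constants. The same argument relaxes the restriction $b\ge2a$ to $b\ge2$ and gives a finite error bound when (10) holds with equality.
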